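\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\da}{\mathsf d_a}
\newcommand{\ul}{\underline\lambda}

\begin{document}

\title{Functional Linear Regression at the Least-Squares Rate\\ without a Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of robust mean regression has a phase transition at the second moment. When heterogeneous noise has only a $(1+\kappa)$-th moment with $\kappa<1$, the available rates are polynomially slower than the least-squares rate. We show that in functional linear regression this transition comes from letting the noise distribution depend arbitrarily on the predictor. If that distribution varies as regularly as the conditional mean, the minimax rate is the least-squares rate plus $n^{-\kappa/(1+\kappa)}$, the cost of estimating a single mean. Infinite variance therefore costs nothing above an explicit threshold $\kappa^*<1$. More generally, we determine the minimax rate for a whole scale of H\"older conditions on the noise, in both prediction error and $L^2$ error, up to a logarithm on one boundary. It is attained by a closed-form estimator that uses a different robustness parameter in each frequency band. Adaptive Huber regression misses the optimal prediction rate by a power of $n$, even if an oracle tunes it after seeing the data. We also give a data-driven version with an exponential tail bound, and extend the results to reproducing kernel Hilbert spaces and to H\"older nonparametric regression under arbitrary designs.
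\end{abstract}

\section{Introduction}

Functional linear regression (FLR) describes the conditional mean of a response $y$ by an inner product $\langle X,f_0\rangle$ with a random curve $X$. Its classical theory assumes that the noise has a finite variance. \cite{peng24} removed this assumption by using Huber's loss with a diverging robustness parameter. Under a conditional $(1+\kappa)$-th moment, $0<\kappa\le1$, they obtained the prediction rate
\begin{equation}\label{eq:huberrate}
\omega_n^H=n^{-\frac{(2r+1)\kappa}{(2r+1)(1+\kappa)+2\beta\kappa}},
\end{equation}
where $r$ measures the smoothness of $f_0$ and $\beta$ the effective dimension of $X$. This is the least-squares rate when $\kappa=1$, and it is slower for every $\kappa<1$.

This paper asks how many moments the least-squares rate really requires. The rate \eqref{eq:huberrate} balances three terms, one of which is a bias of order $\gamma^{-\kappa}$ caused by clipping at level $\gamma$. That bias is a function of $X$, and the existing analysis uses only its size. Our starting point is that it is also a \emph{regular} function of $X$ in the usual heteroscedastic models, such as $\ep=\sigma(X)\eta$ with $\sigma$ Lipschitz. Its effect on the slope is then concentrated on the leading principal components, whereas most of the variance comes from the many later components. The later components can be clipped hard and the leading ones hardly at all. A single $\gamma$ cannot do both.

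When the noise distribution is as regular in $X$ as the conditional mean, this idea leads to the minimax prediction rate
\begin{equation}\label{eq:headline}
n^{-\frac{2r+1}{2(2r+1+\beta)}}+n^{-\frac{\kappa}{1+\kappa}} .
\end{equation}
The first term is the least-squares rate, and it dominates as soon as
\[
\kappa>\kappa^*=\frac{2r+1}{2r+1+2\beta}.
\]
For example, let $X$ be a Brownian motion, let $f_0$ be square integrable, and let $\ep=\sigma(X)\eta$ with $\sigma$ bounded and Lipschitz and $\eta$ centered and independent of $X$. Then any moment of order above $3/2$ gives the least-squares rate $n^{-1/3}$. The exponent in \eqref{eq:huberrate} tends to $1/4$ at that threshold.

The closest earlier results, and how ours differ, are as follows.
\begin{itemize}
\item (Works on mean regression under moment conditions) The transition at $\kappa=1$ was established for parametric models by \cite{sun20}. \cite{tajdini26} showed that $(d/n)^{\kappa/(1+\kappa)}$ is minimax in dimension $d$ when the noise may depend arbitrarily on the covariates. For FLR, \eqref{eq:huberrate} is the best rate we know of for heterogeneous noise, and the same exponent appears in \cite{wu26}. It is the endpoint of our scale at which no regularity is assumed. Least-squares rates for heavy-tailed nonparametric regression are obtained by \cite{mollenhauer25} and \cite{li26}, who assume at least a finite variance. The least-squares benchmarks for FLR are those of \cite{hall07}, \cite{cardot10} and \cite{cai12}.

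\item (Works on other targets or on independent noise) Medians and quantiles can be estimated at classical rates without moments \citep{brown08,kato12}. \cite{schotz26} obtains the classical nonparametric rate for a conditional power Fr\'echet mean under fewer than two moments, with a transport condition related to our Assumption (D). These targets differ from the conditional mean under asymmetric noise. For noise independent of the covariates, \cite{wang21} observed that Huber's loss biases only the intercept, and treated the slope and the intercept with different robustness parameters. This is the closest antecedent of our idea. Under heterogeneous noise every frequency is biased, and a whole sequence of parameters is used.

\item (Works on multiscale methods) Truncation that depends on the resolution level is familiar from chaining \citep{ossiander87} and from wavelet estimation \citep{delyon96}. Our data-driven rule is a form of block thresholding \citep{cai99}, with blocks indexed by both frequency and response size. The new ingredients are the frequency-wise bound on the clipping bias in Lemma \ref{lem:bias}, the rates that follow from it, and the lower bounds.
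\end{itemize}

Section \ref{sec:upper} presents the estimator and its rate. Section \ref{sec:lower} proves that the rate is optimal and that Huber regression cannot attain it. Section \ref{sec:adapt} gives the data-driven version. Section \ref{sec:ext} treats kernel-based FLR and nonparametric regression, and Section \ref{sec:con} concludes.

\textit{Notations}. Throughout, $0<\kappa<1$, $p=1+\kappa$ and $q=(1+\kappa)/\kappa>2$, so that $1/p+1/q=1$. The derivative of Huber's loss $H_\gamma$ is $\psi_\gamma(u)=\max\{-\gamma,\min\{u,\gamma\}\}$. The inner product and norm of $L^2(\calT)$, $\calT=[0,1]$, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes the Euclidean norm. We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms, and $P_n$ for the sample average. The Wasserstein distance $W_p(Q,Q')$ is the minimum of $(E|\ep-\ep'|^p)^{1/p}$ over couplings of $\ep\sim Q$ and $\ep'\sim Q'$. Positive constants $c,C$ may change between occurrences and depend only on the parameters in the assumptions and on the index $\tau$ of the loss.

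\section{Functional linear regression based on multiscale clipping}\label{sec:upper}

We observe $n$ independent copies of $(X,y)$, where
\[
y=\langle X,f_0\rangle+\ep,\qquad EX=0,\qquad E\|X\|^2<\infty .
\]
Let $\Gamma=E[X\otimes X]=\sum_js_j\,e_j\otimes e_j$ and $\Gamma_n=P_n[X\otimes X]$. We take $\Gamma$ to be injective and scaled so that $1\ge s_1\ge s_2\ge\cdots>0$. The standardized scores are $Z_j=\langle X,e_j\rangle/\sqrt{s_j}$. We abbreviate $S_\lambda=(\Gamma+\lambda)^{-1/2}$, and write $Q_x$ for the law of $\ep$ given $X=x\in L^2(\calT)$. Regularity of $x\mapsto Q_x$ is measured with
\[
\da(h)=\|h\|^a\quad(0\le a\le1),\qquad \da(h)=\|\Gamma^{(a-1)/2}h\|\quad(1\le a\le2),
\]
where $\mathsf d_0\equiv1$. Our assumptions are the following.
\begin{itemize}
\item[(A)] $(E\langle X,h\rangle^4)^{1/4}\le C(E\langle X,h\rangle^2)^{1/2}$ for all $h\in L^2(\calT)$.
\item[(B)] $f_0=\Gamma^rg_0$ with $0\le r\le1/2$ and $\|g_0\|\le R$.
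\item[(C)] $\calN(\lambda):={\rm tr}((\Gamma+\lambda)^{-1}\Gamma)\le C\lambda^{-\beta}$ for $0<\lambda\le1$, where $0<\beta<1$.
\item[(D)] Each $Q_x$ has mean zero and $p$-th absolute moment at most $v^p$. For some $a\in[0,2r+1]$,
\begin{equation}\label{eq:W}
W_p(Q_x,Q_{x'})\le L\,\da(x-x')\qquad\mbox{for all }x,x'.
\end{equation}
\item[(E)] One of the following holds.
\begin{itemize}
\item[(i)] $a=0$.
\item[(ii)] $X$ is a centered Gaussian process multiplied by an independent scalar.
\item[(iii)] $a\ge1$, and the $Z_j$ are independent and have densities. They have Stein kernels $\chi_j$ with $\sup_jE\chi_j(Z_j)^2\le C$; that is, $E[Z_j\varphi(Z_j)]=E[\chi_j(Z_j)\varphi'(Z_j)]$ for all Lipschitz $\varphi$.
\end{itemize}
\end{itemize}

\begin{rmk}\rm
For $a=0$ and $L=2v$, condition \eqref{eq:W} and Assumption (E) impose nothing, and we are in the setting of \cite{peng24}. For $a=1$, \eqref{eq:W} is ordinary Lipschitz continuity. Assumption (B) says that $x\mapsto\langle x,f_0\rangle$ is $R$-Lipschitz with respect to $\mathsf d_{2r+1}$. Thus $a=2r+1$ means that the noise distribution is as regular as the mean. If \eqref{eq:W} holds for one $a$, it holds for every smaller $a$ with constant $\max\{L,2v\}$, so the restriction $a\le2r+1$ excludes no model.
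\end{rmk}

\begin{rmk}\rm
Condition \eqref{eq:W} holds if $\ep=G(X,U)$, with $U$ independent of $X$ and $(E|G(x,U)-G(x',U)|^p)^{1/p}\le L\da(x-x')$. Scale and skewness may both depend on the whole curve. If $\ep=\sigma(X)\eta$, where $\sigma$ is a bounded Lipschitz function of finitely many indices $\langle X,h_k\rangle$ with $h_k$ satisfying (B), then $a=2r+1$. The noise distribution is never estimated. Assumption (E) covers Gaussian and Student processes. It also covers independent uniform, Laplace, gamma or Student scores, whose Stein kernels \citep{stein86} grow at most quadratically. In the Student cases we need more than four degrees of freedom.
\end{rmk}

For $0<\mu\le1$ let $\Lambda(\mu)=\{1,\frac12,\frac14,\ldots\}\cap[\mu,1]$, and let $\ul\in[\mu,2\mu)$ be its smallest element. Define the filters
\[
D_1=(\Gamma_n+1)^{-1},\qquad D_\lambda=(\Gamma_n+\lambda)^{-1}-(\Gamma_n+2\lambda)^{-1}\quad(\lambda<1).
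\]
They satisfy $\sum_{\lambda\in\Lambda(\mu)}D_\lambda=(\Gamma_n+\ul)^{-1}$, and $D_\lambda\Gamma_n$ is concentrated on the eigenvalues of $\Gamma_n$ of order $\lambda$. Put
\[
\Delta=2r+1+\beta+\frac{1-\kappa}{2\kappa}(2r+1-a),\qquad\lambda_n=n^{-1/\Delta},\qquad\gamma(\lambda)=(n\lambda^{a+\beta})^{1/p}.
\]
Our estimator is
\begin{equation}\label{eq:est}
\wh f=\sum_{\lambda\in\Lambda(\lambda_n)}D_\lambda\,P_n\big[X\,\psi_{\gamma(\lambda)}(y)\big].
\end{equation}
After summation by parts, $\wh f$ is a sum of $O(\log n)$ ridge regressions. The response is cut into layers by size, and higher layers receive larger penalties. So a large response is smoothed more, instead of being discarded.

We bound $\|\Gamma^\tau(\wh f-f_0)\|$ for $0\le\tau\le1/2$. This is the $L^2$ error when $\tau=0$ and the prediction error when $\tau=1/2$.

\begin{thm}\label{thm:upper}
Let $\omega_n(\tau)=n^{-(r+\tau)/\Delta}+n^{-\kappa/(1+\kappa)}$. Under Assumptions (A)--(E), for each $\tau\in[0,1/2]$,
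\[
\|\Gamma^\tau(\wh f-f_0)\|=O_p(\omega_n(\tau)),
\]
with an extra factor $\log n$ in the boundary case $(r+\tau)/\Delta=\kappa/(1+\kappa)$. The bound is uniform over distributions that satisfy the assumptions with the same constants.
\end{thm}

\begin{rmk}\label{rmk:rates}\rm
For $a=0$ we have $\omega_n(1/2)\asymp\omega_n^H$. For \emph{every} $a>0$, $\omega_n(1/2)$ is smaller than $\omega_n^H$ by a power of $n$. For $a=2r+1$, $\Delta=2r+1+\beta$ does not involve $\kappa$, which gives \eqref{eq:headline}. In that case the least-squares $L^2$ rate $n^{-r/(2r+1+\beta)}$ needs only $\kappa>r/(r+1+\beta)$, a threshold below $1/3$.
\end{rmk}

The error contributed by band $\lambda$ will be of order
\begin{equation}\label{eq:rho}
\rho_n(\lambda):=\lambda^{a/2}\gamma(\lambda)^{-\kappa}=\sqrt{\gamma(\lambda)^{1-\kappa}\lambda^{-\beta}/n}=\lambda^{r+1/2}(\lambda_n/\lambda)^{\Delta/q}.
\end{equation}
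The equalities follow from the definitions, since $\Delta=q(r+\frac12)-a(\frac q2-1)+\beta$. Also $\gamma(\lambda)\ge1$ for $\lambda\ge\lambda_n$, because $a+\beta\le\Delta$. The proofs use the notation
\[
b_\gamma=E[X(y-\psi_\gamma(y))],\qquad w(x)=1+v+|\langle x,f_0\rangle|,\qquad\|h\|_\lambda=\|(\Gamma_n+\lambda)^{1/2}h\|,
\]
and the event $\Omega=\{\|S_{\ul}(\Gamma_n-\Gamma)S_{\ul}\|_{op}\le1/2\}$. Note that $E[|y|^p|X]\le w(X)^p$ and $Ew(X)^4\le C$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.} We use Lemmas \ref{lem:bias} and \ref{lem:filter} below.

\noindent\textbf{Step 1.} We show that $P(\Omega)\to1$. By (A), $E[Z_j^2Z_k^2]\le C$, and hence
\[
E\|S_{\ul}(\Gamma_n-\Gamma)S_{\ul}\|_{HS}^2\le\frac{E\|S_{\ul}X\|^4}{n}\le\frac{C\calN(\ul)^2}{n}\le Cn^{2\beta/\Delta-1}.
\]
This tends to zero because $\Delta\ge1+\beta>2\beta$.

\noindent\textbf{Step 2.} We decompose the error by bands. Let
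\[
h_\lambda=S_\lambda^2b_{\gamma(\lambda)},\qquad\eta_\lambda=\psi_{\gamma(\lambda)}(y)-\langle X,f_0-h_\lambda\rangle,\qquad\zeta_\lambda=(P_n-P)[X\eta_\lambda].
\]
Since $E[X\psi_{\gamma(\lambda)}(y)]=\Gamma f_0-(\Gamma+\lambda)h_\lambda$, we have
\[
P_n[X\psi_{\gamma(\lambda)}(y)]=\Gamma_nf_0+\zeta_\lambda-(\Gamma_n+\lambda)h_\lambda .
\]
Applying $D_\lambda$ and summing gives
\begin{equation}\label{eq:decomp}
\wh f-f_0=-\ul(\Gamma_n+\ul)^{-1}f_0+\sum_{\lambda\in\Lambda(\lambda_n)}\big\{D_\lambda\zeta_\lambda-D_\lambda(\Gamma_n+\lambda)h_\lambda\big\}.
\end{equation}

\noindent\textbf{Step 3.} We bound one band. On $\Omega$, Lemma \ref{lem:filter}(iii) and Lemma \ref{lem:bias} give
\[
\|D_\lambda(\Gamma_n+\lambda)h_\lambda\|_\lambda\le6\lambda\|S_\lambda^3b_{\gamma(\lambda)}\|\le C\rho_n(\lambda).
\]
Lemma \ref{lem:bias} also gives $\|\Gamma^{1/2}h_\lambda\|\le\|S_\lambda b_{\gamma(\lambda)}\|\le C$. From $\psi_\gamma(y)^2\le\gamma^{1-\kappa}|y|^p$ we get
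\[
E[\eta_\lambda^2|X]\le2\gamma(\lambda)^{1-\kappa}w(X)^p+2\langle X,f_0-h_\lambda\rangle^2 .
\]
By (A), the right side has $L^2(P)$ norm at most $C\gamma(\lambda)^{1-\kappa}$. The Cauchy--Schwarz inequality then yields
\[
E\|S_\lambda\zeta_\lambda\|^2\le\frac1n\sum_j\frac{s_j}{s_j+\lambda}E[Z_j^2\eta_\lambda^2]\le C\gamma(\lambda)^{1-\kappa}\frac{\calN(\lambda)}n\le C\rho_n(\lambda)^2 .
\]
By Lemma \ref{lem:filter}(ii), $E[I_\Omega\|D_\lambda\zeta_\lambda\|_\lambda]\le C\rho_n(\lambda)$.

\noindent\textbf{Step 4.} From \eqref{eq:decomp}, Step 3 and Lemma \ref{lem:filter}(i) and (iv),
\[
E\big[I_\Omega\|\Gamma^\tau(\wh f-f_0)\|\big]\le C\lambda_n^{r+\tau}+C\sum_{\lambda\in\Lambda(\lambda_n)}\lambda^{\tau-1/2}\rho_n(\lambda).
\]
By \eqref{eq:rho}, the summand is $n^{-1/q}\lambda^{r+\tau-\Delta/q}$. It equals $\lambda_n^{r+\tau}$ at $\lambda=\lambda_n$ and $n^{-1/q}$ at $\lambda=1$. Outside the boundary case the sum is geometric and is at most $C\omega_n(\tau)$. In the boundary case it has $O(\log n)$ equal terms. Markov's inequality and Step 1 complete the proof. \hfill$\Box$

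\medskip
The factor $\lambda^{a/2}$ in the next lemma is the source of the improvement over \eqref{eq:huberrate}.

\begin{lem}\label{lem:bias}
Under (A), (B), (D) and (E), for all $\gamma>0$ and $0<\lambda\le1$,
\[
\|S_\lambda b_\gamma\|\le C\gamma^{-\kappa},\qquad\lambda\|S_\lambda^3b_\gamma\|\le C\gamma^{-\kappa}\lambda^{a/2}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:bias}.} Let $\phi(y)=y-\psi_\gamma(y)$ and $T(x)=E[\phi(y)|X=x]$, so that $\langle b_\gamma,h\rangle=E[T(X)\langle X,h\rangle]$. Since $|\phi(y)|\le\gamma^{-\kappa}|y|^p$, we have $|T|\le\gamma^{-\kappa}w^p$. Therefore $|\langle b_\gamma,h\rangle|\le C\gamma^{-\kappa}\|\Gamma^{1/2}h\|$. This proves the first bound, and also the second in case (i).

Next, $|\phi(y)-\phi(y')|\le|y-y'|\,I\{|y|\vee|y'|>\gamma\}$. Couple $Q_x$ and $Q_{x'}$ optimally, and apply H\"older's and Markov's inequalities:
\[
|T(x)-T(x')|\le\big\{L\da(x-x')+|\langle x-x',f_0\rangle|\big\}\big\{\gamma^{-p}(w(x)^p+w(x')^p)\big\}^{1/q}.
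\]
As $p/q=\kappa$ and $w\ge1$, this implies
\begin{equation}\label{eq:T}
|T(x)-T(x')|\le C\gamma^{-\kappa}\big\{\da(x-x')+\|\Gamma^r(x-x')\|\big\}\big\{w(x)^p+w(x')^p\big\}.
\end{equation}
Take $h=\lambda S_\lambda^3g$ with $\|g\|=1$. It suffices to prove $|\langle b_\gamma,h\rangle|\le C\gamma^{-\kappa}\lambda^{a/2}$. For $0\le s\le3/2$ we have $\|\Gamma^sh\|\le\lambda^{s-1/2}$. Hence
\begin{equation}\label{eq:h}
\sigma:=\|\Gamma^{1/2}h\|\le1,\qquad\da(\Gamma h)\le\lambda^{a/2},\qquad\|\Gamma^{1+r}h\|\le\lambda^{r+1/2}\le\lambda^{a/2}.
\end{equation}

In case (ii), put $\xi=\langle X,h\rangle/\sigma$ and $X'=X-2\xi\,\Gamma h/\sigma$. Then $\langle X',h\rangle=-\langle X,h\rangle$. Given the scalar multiplier, $\xi$ and $X-\xi\Gamma h/\sigma$ are uncorrelated, centered and jointly Gaussian. So $X'$ has the same law as $X$, and
\[
\langle b_\gamma,h\rangle=\frac\sigma2E\big[\xi\,(T(X)-T(X'))\big].
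\]
Moreover $\da(X-X')=(2|\xi|/\sigma)^{a\wedge1}\da(\Gamma h)$. By \eqref{eq:T} and $\sigma\le1$,
\[
|\langle b_\gamma,h\rangle|\le C\gamma^{-\kappa}\big\{\da(\Gamma h)+\|\Gamma^{1+r}h\|\big\}E\big[(1+\xi^2)(w(X)^p+w(X')^p)\big].
\]
The expectation is bounded by (A) and the Cauchy--Schwarz inequality, and \eqref{eq:h} gives the claim.

In case (iii), by density we may assume $h=\sum_{j\le m}h_je_j$. The function $T$ is globally Lipschitz, because $\phi$ is $1$-Lipschitz and $a\ge1$. Condition on $(Z_j)_{j>m}$. By Rademacher's theorem, $T$ is almost surely differentiable at $X$ along ${\rm span}(e_1,\ldots,e_m)$. Applying the Stein identity to each score gives
\[
\langle b_\gamma,h\rangle=E[\partial_VT(X)],\qquad V=\sum_{j\le m}\chi_j(Z_j)s_jh_je_j ,
\]
where $\partial_V$ is the directional derivative. Since $r\ge(a-1)/2$, \eqref{eq:T} gives $|\partial_VT(X)|\le C\gamma^{-\kappa}\da(V)w(X)^p$. Finally $E\da(V)^2\le C\da(\Gamma h)^2\le C\lambda^a$, and the Cauchy--Schwarz inequality gives the claim. \hfill$\Box$

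\begin{lem}\label{lem:filter}
Assume (B). On $\Omega$, for all $\lambda\in\Lambda(\mu)$, $h\in L^2(\calT)$ and $0\le\tau\le1/2$:
\begin{itemize}
\item[(i)] $\|\Gamma^\tau h\|\le2\lambda^{\tau-1/2}\|h\|_\lambda$;
\item[(ii)] $\|D_\lambda h\|_\lambda\le2\|S_\lambda h\|$;
\item[(iii)] $\|D_\lambda(\Gamma_n+\lambda)h\|_\lambda\le6\lambda\|S_\lambda h\|$;
\item[(iv)] $\|D_\lambda\Gamma_nf_0\|_\lambda$ and $\|\lambda(\Gamma_n+\lambda)^{-1}f_0\|_\lambda$ are at most $6R\lambda^{r+1/2}$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:filter}.} On $\Omega$ we have $\frac12(\Gamma+\lambda)\le\Gamma_n+\lambda\le\frac32(\Gamma+\lambda)$ for all $\lambda\ge\ul$. Part (i) follows from this and $s^{2\tau}\le\lambda^{2\tau-1}(s+\lambda)$. It also follows that $\|(\Gamma_n+\lambda)^{-1/2}h\|\le2\|S_\lambda h\|$. The operator $D_\lambda$ is a nonnegative function of $\Gamma_n$, bounded by both $(\Gamma_n+\lambda)^{-1}$ and $3\lambda(\Gamma_n+\lambda)^{-2}$. For $\lambda=1$ the second bound uses $\Gamma_n+1\le3$. This proves (ii) and (iii), and shows that both quantities in (iv) are at most $6\lambda\|S_\lambda f_0\|\le6R\lambda^{r+1/2}$. \hfill$\Box$

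\section{Lower bounds for all estimators and for Huber regression}\label{sec:lower}

In this section $X$ is a fixed centered Gaussian process with $s_j\asymp j^{-1/\beta}$, so that (A), (C) and (E) hold. Given $R,v,L>0$, let $\calP_a$ be the set of laws of $(X,y)$ that satisfy (B) and (D).

\begin{thm}\label{thm:lower}
For $a\in[0,2r+1]$ and $\tau\in[0,1/2]$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\wt f}\sup_{P\in\calP_a}P\big(\|\Gamma^\tau(\wt f-f_0)\|\ge c\,\omega_n(\tau)\big)\ge\frac12 .
\]
The infimum is over all estimators, which may use $\Gamma$ and all parameters of the class.
\end{thm}

Thus $\omega_n(\tau)$ is the minimax rate, and $\kappa^*$ is the exact threshold. One might hope that a finer analysis of the estimator of \cite{peng24},
\[
\wh f^H_{\gamma,\lambda}=\argmin_fP_nH_\gamma(y-\langle X,f\rangle)+\lambda\|f\|^2,
\]
would give the same improvement. The next theorem rules this out. The infimum is inside the probability, so every data-dependent or oracle choice of the tuning parameters is covered.

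\begin{thm}\label{thm:huber}
There are $c>0$ and laws $P^{(n)}$, belonging to $\calP_a$ for every $a\in[0,2r+1]$, such that
\[
P^{(n)}\Big(\inf_{\gamma>0,\,\lambda>0}\|\Gamma^{1/2}(\wh f^H_{\gamma,\lambda}-f_0)\|\ge c\,\omega_n^H\Big)\to1 .
\]
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.} We hide the signal in a small relative shift of rare, large responses. Several sizes of response are needed, because $\langle X,f_0\rangle$ is unbounded while the conditional moment of the noise must stay bounded.

\noindent\textbf{Step 1.} We construct the models. Fix an integer $d$ with $24\le d\le\lceil\lambda_n^{-\beta}\rceil$. Put
\[
\lambda=s_{2d}\asymp d^{-1/\beta},\qquad\nu=\lambda^{a/2},\qquad\pi=\frac{c_1d}{n\nu^2}\asymp c_1\gamma(\lambda)^{-p}.
\]
Since $\lambda\ge c\lambda_n$, we have $\pi\le1/2$ if $c_1$ is a small constant. Also $\pi^{1/q}\nu\asymp\rho_n(\lambda)$.

Let $\pi_l=4^{ql}\pi$ and $A_l=2^{-l}\pi_l^{-1/p}$ for $0\le l\le m$, where $m$ is the largest integer with $4^{qm}\pi\le1/2$. Then $\sum_l\pi_l<1$. Let $J$ equal $l$ with probability $\pi_l$, and $\infty$ otherwise, with $A_\infty=0$. We have
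\[
EA_J^p\le2,\qquad\pi_lA_l=2^l\pi^{1/q}.
\]
Define $\varphi_0=\psi_1$, $\varphi_l=2^{-l}(\psi_{2^l}-\psi_{2^{l-1}})$ for $1\le l\le m$, and $\varphi_\infty=0$. These functions are bounded by $1$ and $1$-Lipschitz, and $\sum_{l\le m}2^l\varphi_l=\psi_{2^m}$.

For $u\in\{\pm d^{-1/2}\}^d$ put $z=\sum_{j=1}^du_jZ_{d+j}$. Let $\eta,\eta'$ be standard normal, with $X,J,\eta,\eta'$ independent. For a small constant $c_0$, let $P_u$ be the law of $(X,y)$ with
\[
y=c_0\big\{A_J(\nu\varphi_J(z)+\eta)+\pi^{1/q}\nu(z-\psi_{2^m}(z))+\eta'\big\}.
\]
Then $E[y|X]=c_0\pi^{1/q}\nu z=\langle X,f_u\rangle$, where $f_u=c_0\pi^{1/q}\nu\sum_ju_js_{d+j}^{-1/2}e_{d+j}$.

\noindent\textbf{Step 2.} We check that $P_u\in\calP_a$. By \eqref{eq:rho}, $\|\Gamma^{-r}f_u\|\le Cc_0(\lambda_n/\lambda)^{\Delta/q}\le Cc_0$. Given $z$, the noise is $c_0\{V(z)-EV(z)+\eta'\}$, where $V(z)=A_J(\nu\varphi_J(z)+\eta)$. Its $L^p$ norm is at most $Cc_0$. Using the same $(J,\eta,\eta')$ at two points $x,x'$, with corresponding values $z,z'$, gives
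\[
W_p(Q_x,Q_{x'})\le Cc_0\nu\min\{1,|z-z'|\}\le Cc_0\da(x-x').
\]
For $a\le1$ the last step uses $|z-z'|^a\le\lambda^{-a/2}\|x-x'\|^a$. For $a\ge1$ it uses $|z-z'|\le\lambda^{-a/2}\da(x-x')$. So (B) and (D) hold when $c_0$ is small.

\noindent\textbf{Step 3.} We bound the information. Let $P_0$ be the law obtained by putting $0$ in place of $z$ in the formula for $y$. The response is a fixed function of $J$, $\nu\varphi_J(z)+\eta$ and $\pi^{1/q}\nu(z-\psi_{2^m}(z))+\eta'$. By the data processing inequality,
\[
{\rm KL}(P_u\|P_0)\le\frac{\nu^2}2\Big\{\sum_{l\le m}\pi_lE\varphi_l(z)^2+E(|z|-2^m)_+^2\Big\}.
\]
Here $z$ is standard normal and $E\varphi_l(z)^2\le P(|z|>2^{l-1})$ for $l\ge1$, so the sum is at most $C\pi$. The last term is at most $4^{-qm}E|z|^{2+2q}\le C\pi$, by the choice of $m$. Thus $n\,{\rm KL}(P_u\|P_0)\le Cc_1d\le d/32$ for small $c_1$.

\noindent\textbf{Step 4.} By the Varshamov--Gilbert lemma \citep[Lemma 4.7]{massart07}, there are at least $e^{d/8}$ vectors $u$ that differ pairwise in at least $d/4$ coordinates. The corresponding slopes satisfy $\|\Gamma^\tau(f_u-f_{u'})\|\ge c\lambda^{\tau-1/2}\rho_n(\lambda)$. By Fano's inequality, every test among them has maximal error probability at least $1-(d/32+\log2)/(d/8)\ge1/2$. The choice $d=24$ gives the lower bound $cn^{-1/q}$, and $d=\lceil\lambda_n^{-\beta}\rceil$ gives $c\lambda_n^{r+\tau}$. \hfill$\Box$

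\medskip
\noindent\textbf{Proof of Theorem \ref{thm:huber}.} Let $d=\lceil(\omega_n^H)^{-2\beta/(2r+1)}\rceil$. Then $d\to\infty$, $d=o(n)$ and $s_d^{r+1/2}\asymp(d/n)^{1/q}\asymp\omega_n^H$. For a constant $M\ge16$ to be chosen, put $\pi=d/(Mn)$, $A=c_0\pi^{-1/p}$ and $\mu=\pi A=c_0\pi^{1/q}$. Let $B$ be a Bernoulli$(\pi)$ variable independent of $X$, and let
\[
y=\mu Z_d+\ep,\qquad\ep=\psi_1(Z_1)(AB-\mu).
\]
The variable $AB-\mu$ is centered with $L^p$ norm at most $2c_0$, and $\psi_1(Z_1)$ is a bounded Lipschitz function of the first score. So for small $c_0$, not depending on $M$, this law lies in every $\calP_a$. The constants in Steps 1--3 do not depend on $M$.

\noindent\textbf{Step 1.} We fix an event of probability tending to one. Let $z_j=(Z_{1j},\ldots,Z_{nj})^\top$, let $\mathbf Z_I$ be the matrix with columns $z_j$, $j\in I$, and let $O=\{i:B_i=1\}$. The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson01}. By this and the law of large numbers, the following hold with probability tending to one.
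\begin{itemize}
\item[(a)] $\|\mathbf Z_{[1,5n]}\|_{op}\le4\sqrt n$, and $\|\mathbf Z_{(n,5n]}^\top\alpha\|\ge\frac12\sqrt n\|\alpha\|$ for all $\alpha\in\mathbb R^n$.
\item[(b)] $\|\sum_{j>5n}s_jz_jz_j^\top\|_{op}\le Cns_{5n}$.
\item[(c)] $n\pi/2\le|O|\le2n\pi$ and $\sum_{i\in O}(Z_{i1}^2+Z_{id}^2)\le Cn\pi$. In each of $O$ and $O^c$, at least a quarter of the indices satisfy $|Z_{i1}|\ge1$.
\item[(d)] $\|\mathbf Z_{[2,d-1]}^\top\alpha\|\ge\frac12\sqrt d\|\alpha\|$ for all $\alpha$ supported on $O$.
\end{itemize}
For (b), use $\|\mathbf Z_{(kn,(k+1)n]}\|_{op}\le\sqrt n(2+\sqrt{\log k})$ simultaneously for $k\ge5$, together with $\sum_kk^{-1/\beta}\log k<\infty$. For (d), note that $O$ is independent of the scores and $|O|\le d/8$.

On this event, suppose that some $f=\wh f^H_{\gamma,\lambda}$ has $\|\Gamma^{1/2}(f-f_0)\|\le\iota\mu$, where $\iota$ is a small constant. We derive a contradiction. Put $\theta_j=\sqrt{s_j}\langle f,e_j\rangle$, $u_i=\langle X_i,f-f_0\rangle$ and $\alpha_i=\psi_\gamma(\ep_i-u_i)$. The first-order condition $2n\lambda f=\sum_i\alpha_iX_i$ reads
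\begin{equation}\label{eq:foc}
\theta_j=s_j\,z_j^\top\alpha/(2n\lambda),\qquad j\ge1 .
\end{equation}

\noindent\textbf{Step 2.} We bound the error at the design points. By \eqref{eq:foc} for $n<j\le5n$ and (a), $\iota\mu\ge\frac12s_{5n}\sqrt n\|\alpha\|/(2n\lambda)$. Moreover,
\[
u=\sum_{j\le5n}(\theta_j-\mu I\{j=d\})z_j+\sum_{j>5n}s_jz_jz_j^\top\frac{\alpha}{2n\lambda}.
\]
Therefore (a) and (b) give
\begin{equation}\label{eq:u}
\|u\|\le C\iota\mu\sqrt n .
\end{equation}

\noindent\textbf{Step 3.} We estimate the vector $\alpha$. Let $\gamma_1=\gamma\wedge\mu$ and $\gamma_2=\gamma\wedge A$. For every $t>0$ we have $|\psi_\gamma(x)|\le(\gamma\wedge t)(1+|x|/t)$. Use this with $t=\mu$ on $O^c$ and $t=A$ on $O$. With \eqref{eq:u} it gives the upper bounds in
\begin{equation}\label{eq:alpha}
\|\alpha_{O^c}\|\le C\gamma_1\sqrt n,\qquad c\gamma_2\sqrt{n\pi}\le\|\alpha_O\|\le C\gamma_2\sqrt{n\pi}.
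\end{equation}
For the lower bound, note that $|\alpha_i|\ge\gamma_2/2$ when $i\in O$, $|Z_{i1}|\ge1$ and $|u_i|\le A/4$. By \eqref{eq:u}, the last condition fails for only $O(n\pi^2)=o(n\pi)$ indices.

For $i\in O^c$ we have $-\alpha_iZ_{i1}=\psi_\gamma(\mu\psi_1(Z_{i1})+u_i)Z_{i1}$. This is at least $\gamma_1/2$ when $|Z_{i1}|\ge1$ and $|u_i|\le\mu/2$, which holds for at least $n/6$ indices in $O^c$ if $\iota$ is small. It can be negative only if $|u_i|>\mu|\psi_1(Z_{i1})|$ and $u_iZ_{i1}<0$. Its absolute value is then at most $\gamma_1(1+|Z_{i1}|)|u_i|/\mu$. To see this, use $|\alpha_i|\le|u_i|$ if $\gamma\ge\mu$. If $\gamma<\mu$, use $|\alpha_i|\le\gamma$ and $|Z_{i1}|\le|\psi_1(Z_{i1})|(1+|Z_{i1}|)$. By \eqref{eq:u}, the negative terms total at most $C\iota\gamma_1n$ in absolute value. Hence $|\sum_{i\in O^c}\alpha_iZ_{i1}|\ge c\gamma_1n$ for small $\iota$.

Combining this with \eqref{eq:alpha}, (a), (c), (d) and $d=Mn\pi$, we obtain constants $c_1,C_1$ such that
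\begin{align*}
n^{-1}|z_1^\top\alpha|&\ge c_1\gamma_1-C_1\pi\gamma_2,\\
n^{-1}\|\mathbf Z_{[2,d-1]}^\top\alpha\|&\ge c_1\sqrt M\,\pi\gamma_2-C_1\gamma_1,\\
n^{-1}|z_d^\top\alpha|&\le C_1(\gamma_1+\pi\gamma_2).
\end{align*}
The first line is the bias caused by a small $\gamma$, and the second is the noise admitted by a large $\gamma$.

\noindent\textbf{Step 4.} Choose $M$ with $\sqrt M\ge2C_1^2/c_1^2$. The first two lines then imply $\gamma_1+\pi\gamma_2\le Cn^{-1}\|\mathbf Z_{[1,d-1]}^\top\alpha\|$. By the third, $|z_d^\top\alpha|\le C_2\|\mathbf Z_{[1,d-1]}^\top\alpha\|$, where $C_2$ does not depend on $\iota$. Since $s_j\ge s_d$ for $j<d$, \eqref{eq:foc} gives
\[
(1-\iota)\mu\le|\theta_d|\le C_2\Big(\sum_{j<d}\theta_j^2\Big)^{1/2}\le C_2\iota\mu .
\]
This is impossible for small $\iota$. As $\mu\asymp\omega_n^H$, the theorem follows. \hfill$\Box$

\section{A data-driven estimator with an exponential tail bound}\label{sec:adapt}

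The estimator \eqref{eq:est} depends on $\kappa$ and $a$, which are rarely known. We now remove this dependence. Fix $\delta\in(0,1)$ and put $t=\log(n/\delta)$. Cut the response into the layers
\[
y^{(0)}=\psi_1(y),\qquad y^{(k)}=\psi_{2^k}(y)-\psi_{2^{k-1}}(y)\quad(k\ge1).
\]
Let $\wh\pi_k=P_nI\{y^{(k)}\ne0\}$ and $\wh\calN(\lambda)={\rm tr}((\Gamma_n+\lambda)^{-1}\Gamma_n)$. For $0\le k\le K=\lceil\log_2n\rceil$ and $\lambda\in\Lambda(1/n)$, define
\[
\wh h_{k,\lambda}=D_\lambda P_n[Xy^{(k)}],\qquad\wh\sigma_{k,\lambda}=2^k\sqrt{\Big(\wh\pi_k+\frac{t^2}n\Big)\frac{\wh\calN(\lambda)+t^2}n}.
\]
In each band we keep the layers whose contribution exceeds their noise level. With a constant $A_0$, set
\[
\wh h_\lambda=\sum_{k=0}^K\wh h_{k,\lambda}\,I\{\|\wh h_{k,\lambda}\|_\lambda>A_0\wh\sigma_{k,\lambda}\},\qquad
\wt f=\sum_{\lambda\in\Lambda(1/n)}\wh h_\lambda\min\Big\{1,\frac{6R\lambda^{r+1/2}}{\|\wh h_\lambda\|_\lambda}\Big\}.
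\]
This estimator uses $r$ and $R$, but none of $\kappa,a,\beta,v,L$.

\begin{thm}\label{thm:adapt}
Let $X$ be Gaussian, assume (B)--(D), and let $A_0$ be a sufficiently large universal constant. There is $n_0$ such that, if $n\ge n_0$ and $t^2\le n$, then with probability at least $1-\delta$,
\[
\|\Gamma^{1/2}(\wt f-f_0)\|\le C\Big\{n^{-(r+1/2)/\Delta}+n^{-\kappa/(1+\kappa)}\log\frac n\delta\Big\}.
\]
If $a=2r+1$, the same bound holds for $\sum_\lambda\wh h_\lambda$, which uses no parameter of the model.
\end{thm}

\begin{rmk}\rm
The same estimator thus attains \eqref{eq:huberrate} when the noise has no regularity, and the faster rate when it has some. The logarithm multiplies only the second term. Whenever the first term has the smaller exponent, the minimax rate holds with no logarithmic loss and with failure probability $\exp(-n^c)$.
\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:adapt}.} Let $\pi_k=P(y^{(k)}\ne0)$, so that $\pi_k\le C2^{-kp}$. Define $\sigma_{k,\lambda}$ as $\wh\sigma_{k,\lambda}$, with $\pi_k$ and $\calN$ in place of $\wh\pi_k$ and $\wh\calN$. We work on the event of Lemma \ref{lem:conc} below. Fix $\lambda\in\Lambda(1/n)$ and let $\nu=(\lambda^{-\beta}+t^2)/n\le2$.

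\noindent\textbf{Step 1.} We identify the target of each layer. For all $k\ge0$ put
\[
m_k=E[Xy^{(k)}],\qquad h_{k,\lambda}=D_\lambda(\Gamma_n+\lambda)S_\lambda^2m_k .
\]
We have $m_0=\Gamma f_0-b_1$ and $m_k=b_{2^{k-1}}-b_{2^k}$ for $k\ge1$. Also $\lambda\|S_\lambda^3\Gamma f_0\|\le R\lambda^{r+1/2}$. So Lemmas \ref{lem:bias} and \ref{lem:filter}(iii) give
\begin{equation}\label{eq:signal}
\|h_{k,\lambda}\|_\lambda\le C2^{-k\kappa}\lambda^{a/2}.
\end{equation}
Since $\sum_km_k=\Gamma f_0$, we have $\sum_{k\ge0}h_{k,\lambda}-D_\lambda\Gamma_nf_0=-\lambda D_\lambda(\Gamma_n-\Gamma)S_\lambda^2f_0$. By Lemmas \ref{lem:filter}(ii) and \ref{lem:conc},
\begin{equation}\label{eq:rem}
\Big\|\sum_{k\ge0}h_{k,\lambda}-D_\lambda\Gamma_nf_0\Big\|_\lambda\le C\sqrt\nu\,\lambda\|S_\lambda f_0\|\le C\sqrt\nu\,\lambda^{a/2}.
\end{equation}

\noindent\textbf{Step 2.} We analyze the thresholding. For $k\le K$,
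\[
\wh h_{k,\lambda}-h_{k,\lambda}=D_\lambda\big\{(P_n-P)[Xy^{(k)}]-(\Gamma_n-\Gamma)S_\lambda^2m_k\big\}.
\]
The Cauchy--Schwarz inequality gives $\|S_\lambda m_k\|\le2^k\sqrt{\pi_k}$. By Lemmas \ref{lem:filter}(ii) and \ref{lem:conc}, $\|\wh h_{k,\lambda}-h_{k,\lambda}\|_\lambda\le\frac12A_0\wh\sigma_{k,\lambda}$ for a large universal $A_0$. A layer that is kept therefore has $\|h_{k,\lambda}\|_\lambda\ge\frac12A_0\wh\sigma_{k,\lambda}$, and a layer that is dropped has $\|h_{k,\lambda}\|_\lambda\le\frac32A_0\wh\sigma_{k,\lambda}$. In either case the error of the layer is at most $C\min\{\|h_{k,\lambda}\|_\lambda,\sigma_{k,\lambda}\}$.

\noindent\textbf{Step 3.} We sum over the layers. Let $\gamma_*=(\lambda^a/\nu)^{1/p}\le n$. If $2^k\le\gamma_*$, then $k\le K$ and $t^2/n\le\nu\le2^{-kp}$, so $\sigma_{k,\lambda}\le C2^{k(1-\kappa)/2}\sqrt\nu$. If $2^k>\gamma_*$, we use \eqref{eq:signal}. Both sums are geometric and at most $C\lambda^{a/2}\min\{1,\gamma_*^{-\kappa}\}$. The same bound covers \eqref{eq:rem}, because $\nu\le2$ and $\sqrt\nu\le C\nu^{1/q}\le C\gamma_*^{-\kappa}$. Hence
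\begin{equation}\label{eq:band}
\|\wh h_\lambda-D_\lambda\Gamma_nf_0\|_\lambda\le C\min\big\{\lambda^{a/2},\ \lambda^{a(1/2-1/q)}\nu^{1/q}\big\}.
\end{equation}
The shrinkage in $\wt f$ projects $\wh h_\lambda$ onto a ball for the Hilbert norm $\|\cdot\|_\lambda$. By Lemma \ref{lem:filter}(iv), this ball contains $D_\lambda\Gamma_nf_0$. So after shrinkage \eqref{eq:band} holds with $\lambda^{r+1/2}$ as the first entry of the minimum. When $a=2r+1$ this is already true without shrinkage.

\noindent\textbf{Step 4.} We sum over the bands, using Lemma \ref{lem:filter}(i). By Lemma \ref{lem:filter}(iv), $\sum_\lambda D_\lambda\Gamma_nf_0$ is within $Cn^{-(r+1/2)}\le C\lambda_n^{r+1/2}$ of $f_0$ in prediction error. The bands with $\lambda<\lambda_n$ contribute at most $C\lambda_n^{r+1/2}$ in total. A band with $\lambda\ge\lambda_n$ and $\lambda^{-\beta}\ge t^2$ contributes at most $C\rho_n(\lambda)$. As in Theorem \ref{thm:upper}, these terms total at most $C(\lambda_n^{r+1/2}+n^{-1/q}\log n)$. At most $C\log(et)$ bands remain, and each contributes at most $C(t^2/n)^{1/q}$. Their total is at most $Ctn^{-1/q}$, since $q>2$. \hfill$\Box$

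\begin{lem}\label{lem:conc}
Under the conditions of Theorem \ref{thm:adapt}, with probability at least $1-\delta$ the event $\Omega$ for the grid $\Lambda(1/n)$ holds, and for all $k\le K$ and $\lambda\in\Lambda(1/n)$,
\begin{gather*}
\|S_\lambda(\Gamma_n-\Gamma)S_\lambda\|_{op}\le C\sqrt{(\calN(\lambda)+t)/n},\\
\|S_\lambda(P_n-P)[Xy^{(k)}]\|\le C\sigma_{k,\lambda},\qquad C^{-1}\le\wh\sigma_{k,\lambda}/\sigma_{k,\lambda}\le C .
\end{gather*}
Here $C$ is universal.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:conc}.} There are $O(\log^2n)$ assertions and $e^{-t}=\delta/n$. So it suffices to prove each with failure probability $Ce^{-t}$. Write $N=\calN(\lambda)\le Cn^\beta$. The vector $W=S_\lambda X$ is Gaussian, and its covariance has trace $N$ and norm at most one. By \cite{koltchinskii17}, with probability $1-e^{-t}$ its sample covariance has operator norm error at most $C\{\sqrt{(N+t)/n}+(N+t)/n\}$. This gives the first bound, and also $\Omega$ for $n\ge n_0$.

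For i.i.d.\ centered vectors $V_i$ in a separable Hilbert space, Theorem 4 of \cite{adamczak08} gives, with probability $1-4e^{-t}$,
\[
\|P_nV\|\le C\Big\{\sqrt{\frac{E\|V\|^2}n}+\sqrt{\frac tn\sup_{\|g\|=1}E\langle V,g\rangle^2}+\frac tn\big\|\max_i\|V_i\|\big\|_{\Psi_1}\Big\},
\]
where $\|\cdot\|_{\Psi_1}$ is the sub-exponential Orlicz norm. Let $V$ be the centered version of $2^{-k}Wy^{(k)}$. Before centering, this vector has norm at most $\|W\|$ and vanishes outside an event $F$ of probability $\pi_k$.

If $P(|\xi|>s)\le2e^{-s^2/2}$ for all $s>0$, then $E[\xi^2I_F]\le2t\pi_k+E(\xi^2-2t)_+\le2t\pi_k+4/n$. By Gaussian concentration this applies to $\xi=\langle W,g\rangle$ with $\|g\|=1$, and to $\xi=(\|W\|-\sqrt N)_+$. Thus
\[
E\|V\|^2\le C(N+t)(\pi_k+1/n),\qquad E\langle V,g\rangle^2\le Ct(\pi_k+1/n).
\]
The Orlicz norm is at most $C\sqrt{N+t}$. Substituting these three estimates proves the second bound.

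Bernstein's inequality gives $|\wh\pi_k-\pi_k|\le\pi_k/2+Ct/n$. On $\Omega$, $\wh\calN(\lambda)=P_n\langle(\Gamma_n+\lambda)^{-1}X,X\rangle$ is within a factor $2$ of $P_n\|W\|^2$. Finally, $(P_n\|W\|^2)^{1/2}$ is an $n^{-1/2}$-Lipschitz function of the standard normal scores and has second moment $N$. It is therefore within $C\sqrt{t/n}$ of $\sqrt N$ with probability $1-2e^{-t}$. These facts give the third bound. \hfill$\Box$

\section{Functional regression in an RKHS, and nonparametric regression}\label{sec:ext}

Suppose that $f_0$ lies in a reproducing kernel Hilbert space (RKHS) $\calH$ with kernel operator $\calL_K$. As in \cite{cai12} and \cite{peng24}, write $f_0=\calL_K^{1/2}g$ and regress on $\calL_K^{1/2}X$. If this predictor and its covariance $\calL_K^{1/2}\Gamma\calL_K^{1/2}$ satisfy our assumptions, Theorems \ref{thm:upper}--\ref{thm:adapt} apply to $g$. The prediction error is unchanged, and the $L^2$ error for $g$ is the $\calH$-norm error for $f_0$. Condition (E)(ii) is preserved by linear maps, so $\calL_K$ need not commute with $\Gamma$. For $r=0$ and $a=1$, \eqref{eq:W} becomes
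\[
W_p(Q_x,Q_{x'})\le L\sup_{\|h\|_\calH\le1}\langle x-x',h\rangle .
\]
Under this condition, the rate $n^{-1/(2+2\beta)}$ of \cite{cai12} is attainable for $\kappa>1/(1+2\beta)$. For Gaussian predictors it is unattainable for $\kappa<1/(1+2\beta)$.

The same phenomenon occurs in ordinary nonparametric regression, where no condition on the design is needed.

\begin{thm}\label{thm:np}
Let $X$ have any distribution on $[0,1]^d$, and let $0<\alpha\le1$. Suppose that the conditional laws $F_x$ of $y$ have $p$-th absolute moment at most $v^p$ and satisfy $W_p(F_x,F_{x'})\le L\|x-x'\|^\alpha$. Then $f_0(x)=E[y|X=x]$ has an estimator $\wh f$ such that, for a new independent $X$,
\[
\big\{E(\wh f(X)-f_0(X))^2\big\}^{1/2}\le C\big\{n^{-\alpha/(2\alpha+d)}+n^{-\kappa/(1+\kappa)}\big\},
\]
with an extra factor $\log n$ if $\kappa=\alpha/(\alpha+d)$.
\end{thm}

Both terms are necessary. The first is the minimax rate under Gaussian noise and a uniform design \citep{stone82}. The second is the minimax rate for a scalar mean under a $p$-th moment \citep{devroye16}, which is the case of $y$ independent of $X$. In particular, Lipschitz regression keeps its classical rate under any moment of order above $1+1/(d+1)$.

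\medskip
\noindent\textbf{Proof of Theorem \ref{thm:np}.} Let $J$ be the largest integer with $2^{J(2\alpha+d)}\le n$, and put $\gamma_j=(n2^{-j(2\alpha+d)})^{1/p}$. Let $n_j(x)$ be the number of design points in the dyadic cube of side $2^{-j}$ that contains $x$. Let $\mathcal A_j[\cdot](x)$ be the average over those observations, with $\mathcal A_{-1}=0$. Let $j(x)$ be the largest $j\le J$ with $n_j(x)>0$, and define
\[
\wh f(x)=\sum_{j=0}^{j(x)}(\mathcal A_j-\mathcal A_{j-1})[\psi_{\gamma_j}(y)](x).
\]
A binomial$(n,\pi)$ variable $N$ satisfies $\pi P(N=0)\le1/n$ and $\pi E[I\{N>0\}/N]\le2/n$. Summing over cubes gives
\begin{equation}\label{eq:cubes}
P(n_j(X)=0)\le\frac{2^{jd}}n,\qquad E\frac{I\{n_j(X)>0\}}{n_j(X)}\le\frac{2^{jd+1}}n .
\end{equation}
Write $\psi_{\gamma_j}(y_i)=f_0(X_i)-T_j(X_i)+\eta_{ij}$, where $T_j(x)=E[y-\psi_{\gamma_j}(y)|X=x]$. Put
\[
\rho_j=2^{-j\alpha}\gamma_j^{-\kappa}=\sqrt{\gamma_j^{1-\kappa}2^{jd}/n}.
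\]
The $f_0$ terms telescope to the average of $f_0(X_i)$ at level $j(x)$. Since $f_0$ is bounded and $\alpha$-H\"older, \eqref{eq:cubes} shows that this average has mean squared error at most $C2^{-2J\alpha}$.

The coupling argument in Lemma \ref{lem:bias} gives $|T_j|\le C\gamma_j^{-\kappa}$ and $|T_j(x)-T_j(x')|\le C\gamma_j^{-\kappa}\|x-x'\|^\alpha$. So the $T_j$ term at level $j$ is at most $C\rho_j$. Given the design, the $\eta_{ij}$ are centered and independent over $i$, with variance at most $v^p\gamma_j^{1-\kappa}$. By \eqref{eq:cubes} and $n_{j-1}\ge n_j$, their contribution at level $j$ has mean square at most $C\rho_j^2$.

The total error is therefore at most $C2^{-J\alpha}+C\sum_{j\le J}\rho_j$. The sequence $\rho_j$ is geometric, with $\rho_0=n^{-1/q}$ and $\rho_J\asymp2^{-J\alpha}\asymp n^{-\alpha/(2\alpha+d)}$. Its ratio equals one exactly when $\kappa=\alpha/(\alpha+d)$. \hfill$\Box$

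\section{Conclusion}\label{sec:con}

A finite variance is not needed to estimate the conditional mean at the least-squares rate in functional linear regression, even under asymmetric and heterogeneous noise. When the noise distribution is as regular as the mean, the cost of heavy tails and the cost of infinite dimension add, and the critical moment drops from $2$ to $1+\kappa^*$. Any H\"older regularity improves the minimax rate by a power of $n$. Clipping at frequency-dependent levels achieves this gain without knowledge of the tail or of the regularity, and no tuning of ridge-penalized Huber regression does.

Some questions remain open. On the boundary where the two terms of $\omega_n(\tau)$ coincide, our upper and lower bounds differ by a factor $\log n$. For $a>0$, the functional results use Assumption (E), and we have not characterized the predictors for which Lemma \ref{lem:bias} holds. We have also kept to the range $r\le1/2$ of Tikhonov regularization, and have not computed a practical value for $A_0$.

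\end{document}
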